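\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{A completely uncoupled actor-critic algorithm that converges\\
to a Nash equilibrium in every finite stochastic game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an actor-critic algorithm by which independent players learn a stationary Nash equilibrium of any finite discounted general-sum stochastic game. Each player sees only the states and its own actions and rewards along one trajectory, and need not know how many players there are. Almost surely, the policies actually played converge to a single exact equilibrium on the recurrent states. We assume no genericity, irreducibility or payoff structure, and to our knowledge the result is new even for games with one state. Given a bound on the size of the game, the Nash gap decays polynomially. With a second schedule, the policies converge at rate $t^{-1/2+o(1)}$ in almost every irreducible game.
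\end{abstract}

\section{Introduction}
Consider a stochastic game with $n$ players, a finite state space $\cS$ and finite action sets $\cA^1,\dots,\cA^n$. At each time the players observe the state and act simultaneously. The rewards, which lie in $[0,1]$, and the next state are then drawn from a law that depends only on the state and the joint action. A stationary policy $\pi^i$ assigns to each state a distribution on $\cA^i$. For a profile $\pi=(\pi^1,\dots,\pi^n)$, let $v^i_\pi(s)$ be the expected discounted reward of player $i$ from state $s$, with discount factor $\beta\in[0,1)$. We seek a stationary Nash equilibrium, that is, a zero of
\begin{equation}
\gap(\pi):=\max_{i,s}\max_{\sigma^i}\left[v^i_{(\sigma^i,\pi^{-i})}(s)-v^i_\pi(s)\right].
\end{equation}
Learning must take place along one trajectory and must be \emph{completely uncoupled}. This means that a player knows only $\cS$, $\beta$, its own action set and the time, and observes only the states and its own actions and rewards. We write $D:=|\cS|\sum_i|\cA^i|$.

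For $n=1$, Prashanth et al.\ \cite{ppbc} derive an actor-critic algorithm from a non-linear optimization problem, and perturb the policy to leave its traps. That problem is the one-player case of a program for stochastic games \cite{fv}. Prasad et al.\ \cite{ppb} apply the same method to games, and obtain convergence to the rest points of an ODE whose stable limit points are equilibria. The goal behind this work was formulated by Bowling and Veloso \cite{bv}: a learner should converge to a best response when its opponents converge, and to a Nash equilibrium in self-play. Smooth memoryless dynamics cannot achieve the latter in all games \cite{hm,mpps}.

The known positive results restrict the game or weaken the conclusion. For games with one state, regret testing \cite{fy} approaches equilibrium in probability when there are two players. Germano and Lugosi \cite{gl} obtain almost sure convergence to an exact equilibrium in \emph{generic} games, and Babichenko \cite{bab} obtains eventual play of an $\eps$-equilibrium for a fixed $\eps$. For stochastic games there are results in the weakly acyclic \cite{ay}, symmetric \cite{yay}, zero-sum \cite{szlbo,clwz,zhang} and near-potential \cite{alpha} cases. No-regret methods for general-sum games aim at correlated equilibria \cite{erez}.

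We prove almost sure convergence of the played policies to one exact stationary equilibrium in \emph{every} finite game (Theorem \ref{thm:all}). Removing genericity matters in applications such as routing with several selfish flows, where the delay of a flow does not depend on flows that share no link with it. If the players know $D$ up to a constant factor, the gap is $O(t^{-c/D})$ for an absolute constant $c$, and the order $1/D$ cannot be improved in general. In almost every irreducible game, a faster schedule gives the rate $t^{-1/2+o(1)}$ (Theorem \ref{thm:regular}). We also give a variant that learns a best response to convergent opponents, so both requirements of \cite{bv} are met in all irreducible games (Theorem \ref{thm:rational}).

The proof has two ingredients. First, a private random perturbation, drawn once and then scaled to zero, places the perturbed equilibria on finitely many convergent curves. The condition number along these curves grows polynomially, with an exponent that does not depend on the game. Second, a local trial-and-error search can follow such a curve whatever the pattern of influence among the players.

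The guarantees are asymptotic, and we make no claim of computational efficiency. The actor is a randomized search whose cost is exponential in $D$. Exponential dependence on the number of players is unavoidable for payoff-based methods \cite{bab2}.

\section{The Non-Linear Optimization Problem}
Under a profile $\pi$, player $i$ faces an MDP whose mean rewards $r^i_\pi(s,a)$ and transition probabilities $p^i_\pi(s'|s,a)$ are averages over the actions of the others. Consider
\begin{equation}
\begin{aligned}
&\min_{v,\pi}\ \ -\sum_{i,s,a}\pi^i(s,a)\,g^i(s,a)\\
&\text{s.t. }\ g^i(s,a):=r^i_\pi(s,a)+\beta\sum_{s'}p^i_\pi(s'|s,a)v^i(s')-v^i(s)\le0\quad\forall i,s,a,
\end{aligned}
\end{equation}
where $\pi$ ranges over profiles. The minimum is zero, and it is attained exactly at the pairs $(v_\pi,\pi)$ with $\pi$ an equilibrium \cite{fv}.

Write $g_\pi$ for $g$ evaluated at $v=v_\pi$, and let $Q^i_\pi(s,a):=g^i_\pi(s,a)+v^i_\pi(s)$. At $v=v_\pi$ the objective vanishes, so only the constraints remain, and each player can check its own. We now turn them into an equation.

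Let $\Gamma$ be the Euclidean projection onto the probability simplex, applied separately for each player and state. Throughout, $\|\cdot\|$ is the maximum norm or the induced operator norm. The letters $C,c$ denote positive constants that depend only on the game and may change from line to line.

\begin{lemma}\label{lem:gap}
A profile $\pi$ is an equilibrium if and only if $\Gamma(\pi+g_\pi)=\pi$. Moreover, $\gap(\pi)\le C\|\Gamma(\pi+g_\pi)-\pi\|$.
\end{lemma}
\begin{proof}
Fix $i$ and $s$ and drop them from the notation. Let $e_a$ be the point mass at $a$. A probability vector $x$ equals $\Gamma(\pi+g_\pi)$ if and only if $\langle\pi+g_\pi-x,e_a-x\rangle\le0$ for all $a$. Since $\langle\pi,g_\pi\rangle=0$, every probability vector $x$ satisfies
\begin{equation}\label{eq:vi}
\big|\langle\pi+g_\pi-x,e_a-x\rangle-g_\pi(a)\big|\le C\|x-\pi\|.
\end{equation}
Hence $\max g_\pi\le C\|\Gamma(\pi+g_\pi)-\pi\|$, and $g_\pi\le0$ implies $\Gamma(\pi+g_\pi)=\pi$. The standard bounds $\max g_\pi\le\gap(\pi)\le\max g_\pi/(1-\beta)$, with maxima over $i,s,a$, finish the proof.
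\end{proof}

\section{Perturbed equilibria}
The actor of player $i$ holds an unnormalized policy $z^i$ in the polytope
\[
Z^i:=\Big\{z\in[0,2]^{\cS\times\cA^i}:\ \sum_a z(s,a)\ge1\ \ \forall s\Big\}.
\]
Let $Z:=\prod_iZ^i\subset\R^D$. At perturbation level $\tau\in[0,1]$, the profile played is
\begin{equation}\label{eq:policy}
\pi[\tau,z]^i(s,a):=\frac{z^i(s,a)+\tau}{\sum_b(z^i(s,b)+\tau)}\ \ge\ c\tau .
\end{equation}
Before play starts, each player privately draws $w^i$ uniformly from $[0,1]^{\cS\times\cA^i}$ and keeps it for ever. With $\pi=\pi[\tau,z]$, define
\begin{equation}
\Phi_\tau(z):=\Gamma(\pi+g_\pi),\qquad F_\tau(z):=\Phi_\tau(z)+\tau w-z .
\end{equation}
We call $F_\tau(z)$ the \emph{residual} and write $F'_\tau$ for its Jacobian in $z$. By Lemma \ref{lem:gap}, the zeros of $F_0$ in $Z$ are exactly the equilibria.

The point $z$ is within $\tau+\|F_\tau(z)\|$ of the profile $\Phi_\tau(z)$. The map \eqref{eq:policy} is Lipschitz and fixes every profile when $\tau=0$. So Lemma \ref{lem:gap} also gives
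\begin{equation}\label{eq:gapF}
\gap(\pi[\tau,z])\le C\big(\tau+\|F_\tau(z)\|\big).
\end{equation}

The map $(\tau,z)\mapsto\pi+g_\pi$ is rational, with no pole on $[0,1]\times Z$. Let $Z^+$ be an open neighbourhood of $Z$ in the maximum norm, of radius so small that there is no pole on the closure of $[0,1]\times Z^+$. Then $F$ is Lipschitz in $(\tau,z)$ on this set. Since $\Gamma$ is piecewise affine, $\Phi$ agrees at each point with one of finitely many distinct rational maps, which we call its \emph{pieces}. Each piece has bounded second derivatives.

The equilibria of a game can form continua on which $F_0'$ is singular or undefined. The next result shows that the random term $\tau w$ removes this degeneracy in every game.

\begin{proposition}\label{prop:branch}
For Lebesgue-almost every $w$ there is $\delta>0$ such that the set
\[
\Omega:=\{(\tau,z)\in(0,\delta)\times Z^+:\ \|F_\tau(z)\|<\delta\tau\}
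\]
has the following properties.
\begin{enumerate}
\item[(i)] On each connected component of $\Omega$, the map $\Phi$ is given by a single piece, and $\|F'_\tau(z)^{-1}\|\le D\tau^{-5/4}$.
\item[(ii)] For each component there is a curve $z^*(\tau)$, convergent as $\tau\downarrow0$, such that $\|z-z^*(\tau)\|\le D\tau^{-5/4}\|F_\tau(z)\|$ on that component.
\end{enumerate}
\end{proposition}
\begin{proof}
We use the following standard facts about semialgebraic sets and maps \cite[Chapters 2--4 and 7]{vdd}.
\begin{enumerate}
\item[(S1)] Closures, images and partial derivatives are semialgebraic, and taking an image does not increase dimension.
\item[(S2)] A nonempty $A\subset\R^d$ satisfies $\dim(\bar A\setminus A)<\dim A$, and its boundary has dimension less than $d$.
\item[(S3)] Let $G\subset\R^d\times\R^{d'}$ have dimension at most $d$. Then $\R^d$ is the union of a set of dimension less than $d$ and finitely many disjoint open cells, over each of which $G$ is a finite disjoint union of graphs of $C^1$ semialgebraic maps.
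\item[(S4)] A bounded semialgebraic function on $(0,\delta)$ has a limit at $0$.
\end{enumerate}
Put $W(\tau,z):=(z-\Phi_\tau(z))/\tau$ on $(0,1)\times Z^+$. This map does not depend on $w$, and $F_\tau(z)=\tau(w-W(\tau,z))$. Apply (S3), with $d=D+1$, to
\[
G:=\{(\tau,u,z):\ u=W(\tau,z)\}.
\]
Over each open cell, the solutions $z$ of $W(\tau,z)=u$ form finitely many $C^1$ branches $\zeta(\tau,u)$.

Let $X$ be the set of points $(\tau,z)\in(0,1)\times Z^+$ at which two distinct pieces agree. It has dimension at most $D$. Let $A$ consist of the points $(\tau,u)$ with $\tau>0$ that lie in at least one of the following sets:
\begin{itemize}
\item the complement of the open cells;
\item the image of $X$ under $(\tau,z)\mapsto(\tau,W(\tau,z))$;
\item the boundary of $\{|\partial\zeta_a/\partial u_b|>\tau^{-1/4}\}$, for some branch $\zeta$ and coordinates $a,b$.
\end{itemize}
Then $\dim A\le D$. The set $\bar A\cap\{\tau=0\}$ lies in $\bar A\setminus A$, so it has dimension less than $D$ by (S2). Therefore, for almost every $w$, there is $\delta\in(0,1)$ such that
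\[
P:=(0,\delta)\times\{u:\|u-w\|<\delta\}
\]
does not meet $A$. Since $P$ is connected, it lies in one open cell.

Each inequality $|\partial\zeta_a/\partial u_b|>\tau^{-1/4}$ holds either everywhere or nowhere on $P$. Suppose it holds everywhere. Then the derivative has constant sign, so $\zeta_a(\tau,\cdot)$ varies by at least $\delta\tau^{-1/4}$ along a coordinate segment. This is impossible for small $\tau$, because $Z^+$ is bounded. Hence every branch satisfies
\begin{equation}\label{eq:du}
\|\partial_u\zeta\|\le D\tau^{-1/4}\quad\text{on }P .
\end{equation}

Now $\Omega=\{(\tau,z):(\tau,W(\tau,z))\in P\}$. At each point of $\Omega$, exactly one piece equals $\Phi$, and exactly one branch satisfies $z=\zeta(\tau,W(\tau,z))$. Each of these conditions partitions $\Omega$ into finitely many relatively closed sets. So the piece and the branch are constant on each component.

Differentiating $W(\tau,\zeta(\tau,u))=u$ gives $F'_\tau(z)^{-1}=-\tau^{-1}\partial_u\zeta$, and (i) follows from \eqref{eq:du}. For (ii), take $z^*(\tau):=\zeta(\tau,w)$. It converges by (S4), and \eqref{eq:du} gives
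\[
\|z-z^*(\tau)\|\le D\tau^{-1/4}\|W(\tau,z)-w\|=D\tau^{-5/4}\|F_\tau(z)\|.\qedhere
\]
\end{proof}

\section{The Actor-Critic Algorithm}\label{sec:alg}
The algorithm is specified by a schedule $\tau_k$, equal to $k^{-1/4}$ or to $2^{-k}$, and by a nondecreasing sequence of positive integers $m_k$. It starts from an arbitrary $z\in Z$ and runs in stages $k=1,2,\dots$. In stage $k$, put
\[
K:=k^{m_k},\qquad L:=\lceil K^5k^3\tau_k^{-2}\rceil .
\]
The stage consists of successive \emph{searches} with tolerances
\[
\eps=2^{-l}/k,\qquad l=0,1,\dots,\lceil\log_2(1/\tau_k)\rceil .
\]
The first search is called \emph{global} and the others \emph{local}. A search has $K$ \emph{cycles}, a cycle has $K$ \emph{blocks}, and a block has $L$ time steps.

At the start of a search, player $i$ is \emph{content}. It stores its current parameter as the \emph{anchor} $\bar z^i$ and fixes the region
\[
T^i:=\begin{cases}Z^i&\text{in the global search,}\\ \{z\in Z^i:\|z-\bar z^i\|\le k^{1/3}\eps\}&\text{in a local search.}\end{cases}
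\]
In block $j=1,\dots,K^2$ of the search, it does the following.
\begin{description}
\item[Actor:] If discontent, redraw $z^i$ uniformly from $T^i$. Otherwise keep $z^i$. Play $\pi^i=\pi[\tau_k,z]^i$ throughout the block.
\item[Critic:] Form the empirical mean rewards $\hat r^i(s,a)$ and transition frequencies $\hat p^i(s'|s,a)$ of the block. An unvisited pair is treated as a self-loop with reward zero. Evaluate $\pi^i$ in this empirical MDP, let $\hat g^i$ be the resulting advantage function, and set
\[
\hat F^i:=\Gamma(\pi^i+\hat g^i)+\tau_kw^i-z^i .
\]
\item[Test:] The player \emph{passes} if $|\hat F^i(s,a)|\le\theta_j:=\eps(1+j/K^2)$ for all actions $a$ and all states $s$ visited in the block. A player who fails becomes discontent. A player who passes in the last block of a cycle becomes content. Otherwise its mood is unchanged.
\end{description}

\begin{remark}(\textbf{Connection to earlier algorithms})
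The normalization \eqref{eq:policy} is the policy perturbation of \cite{ppbc}. Testing a policy over a block and redrawing it on failure is regret testing \cite{fy}, and shrinking the tolerance together with the search region is due to \cite{gl}. Moods come from \cite{young}, and block-wise learning in stochastic games from \cite{ay}. Enlarging the set of dissatisfied players and then solving their subgame is close to the argument of \cite{yapy}. Generic perturbations and algebraic curves of equilibria go back to \cite{har}; see also \cite{bz,hp}. What we add is the game-independent conditioning bound of Proposition \ref{prop:branch} and its use in a local search that needs no genericity (Lemmas \ref{lem:subgame} and \ref{lem:search}).
\end{remark}

\section{Convergence Analysis}
A \emph{closed class} is a minimal nonempty set of states that cannot be left under any joint action. It carries a stochastic game of its own. If every state can be reached from every other by some sequence of joint actions, then $\cS$ is the only closed class.

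The game is \emph{irreducible} if every stationary profile induces an irreducible chain. It is \emph{regular} if, at every equilibrium $\pi$, each unplayed action has $g^i_\pi(s,a)<0$ and $F_0'(\pi)$ is invertible. For any transition law, Lebesgue-almost all mean rewards give a regular game (Proposition \ref{prop:generic} in the appendix).

\paragraph{Main results}
Suppose that all players follow the algorithm, and let $\pi_t$ be the profile played at time $t$.

\begin{theorem}\label{thm:all}
Let $\tau_k=k^{-1/4}$ and $\lim_k m_k>D$. In every finite discounted stochastic game, the following hold almost surely.
\begin{enumerate}
\item[(i)] The states visited infinitely often form a closed class $\cC$.
\item[(ii)] On $\cC$, the profile $\pi_t$ converges to a stationary Nash equilibrium.
\item[(iii)] On $\cC$, we have $\gap(\pi_t)=O\big(t^{-1/(28m_t+20)}\big)$.
\end{enumerate}
\end{theorem}

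\begin{theorem}\label{thm:regular}
Let $\tau_k=2^{-k}$ and $\lim_k m_k>D$. In every regular irreducible game, there is almost surely a stationary Nash equilibrium $\pi^*$ such that
\[
\|\pi_t-\pi^*\|=O\big(t^{-1/2}(\log t)^{4m_t+3}\big).
\]
\end{theorem}

The implied constants may depend on the game and on the sample path. The choice $m_k=\lceil\log\log(k+2)\rceil$ needs no knowledge of the game, and it gives the rate $t^{-1/2+o(1)}$ in Theorem \ref{thm:regular}. The choice $m_k=D+1$ gives the exponent $1/(28D+48)$ in Theorem \ref{thm:all}. No rule can guarantee an exponent above $2/(D-2)$ in general (Proposition \ref{prop:lower}). The restriction to $\cC$ is natural, since the other states are seen only finitely often.

We first reduce to a single class. By \eqref{eq:policy}, from any state a closed class is reached within $|\cS|$ steps of a block with probability at least $c\tau_k^D$. Under the hypotheses of Theorem \ref{thm:all} we have $L\tau_k^D\to\infty$, so a closed class is entered almost surely. From then on the coordinates of $z$ outside it play no role, because the regions $T^i$ are products over states. There are finitely many classes, and all estimates below are conditional on the past. We may therefore assume that $\cS$ is itself a closed class.

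We fix $w$ outside a null set and prove both theorems in three steps. The meaning of ``large $k$'' may depend on $w$. In particular, $K\ge k^{D+1}$ for large $k$.

\paragraph{Step 1: Critic Convergence}
Let $\lambda_k:=\tau_k^{n(|\cS|-1)}$ in the setting of Theorem \ref{thm:all}, and $\lambda_k:=1$ in that of Theorem \ref{thm:regular}. The following concentration bound is proved in the appendix.

\begin{lemma}\label{lem:critic}
Consider a block of a large stage $k$, played with profile $\pi$. With conditional probability at least $1-Ce^{-k}K^{-2}$, every player visits every pair $(s,a)$, and the errors of $\hat r^i$, $\hat p^i$ and $\hat g^i$ at $(s,a)$ are at most
\begin{equation}\label{eq:err}
\frac{C\tau_k}{kK^2}\sqrt{\frac{\log K}{K\lambda_k\pi^i(s,a)}} .
\end{equation}
\end{lemma}

For a search with tolerance $\eps$, put $\eta:=\eps/(2K^2)$. Then
\[
\theta_{j+1}-\theta_j=2\eta,\qquad \eta\ge\frac{\tau_k}{4kK^2}.
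\]
Call a block \emph{accurate} if it visits all states and $\|\hat F-F_{\tau_k}(z)\|\le\eta$. Call $\bar z\in Z$ \emph{admissible} if $\|F_{\tau_k}(\bar z)\|\le3/k$.

\begin{lemma}\label{lem:ready}
In either setting there are numbers $\kappa_k=o(k^{1/3})$ such that the following hold for large $k$.
\begin{enumerate}
\item[(i)] If $\bar z$ is admissible, then $\Phi_{\tau_k}$ is given by a single piece on the ball of radius $k^{-2/3}$ about $\bar z$, and $\|F'_{\tau_k}(\bar z)^{-1}\|\le\kappa_k$.
\item[(ii)] Each block of the global search, or of a local search with an admissible anchor, is accurate with conditional probability at least $1-Ce^{-k}K^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Setting of Theorem \ref{thm:all}.} On the ball in (i), the residual is at most $Ck^{-2/3}<\delta\tau_k$. So (i) follows from Proposition \ref{prop:branch}, with $\kappa_k=Dk^{5/16}$. Also $\lambda_k\pi^i(s,a)\ge c\tau_k^D\ge cK^{-1/4}$. Hence \eqref{eq:err} is $o(\eta)$, which gives (ii).

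\emph{Setting of Theorem \ref{thm:regular}.} At an equilibrium $\pi^*$, the vector $\pi^*+g_{\pi^*}$ equals $\pi^*$ on the played actions and is negative on the others. Near this vector, $\Gamma$ is affine and depends only on the coordinates of the played actions. Thus $\Phi$ is given by a single piece near $(0,\pi^*)$.

By the inverse function theorem and compactness, the set $\cE$ of equilibria is finite, and
\begin{equation}\label{eq:eb}
\dist(z,\cE)\le C\|F_0(z)\|\le C\big(\tau+\|F_\tau(z)\|\big)\qquad(z\in Z).
\end{equation}
Admissible points are therefore within $C/k$ of $\cE$, and (i) holds with $\kappa_k=C$.

Since $\pi^i(s,a)\ge c\tau_k$, the bound \eqref{eq:err} is always $o(1/(kK^2))$. This gives (ii) for the global search. In a local search with an admissible anchor, $\pi$ is within $o(1)$ of an equilibrium $\pi^*$. Both $\pi+g_\pi$ and $\pi+\hat g$ are then within $o(1)$ of $\pi^*+g_{\pi^*}$, so only the errors at actions played by $\pi^*$ affect $\hat F$. These actions have $\pi^i(s,a)\ge c$, and for them \eqref{eq:err} is $o(\eta)$.
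\end{proof}

\paragraph{Step 2: Actor Convergence}
Fix a large $k$ and write $F=F_{\tau_k}$. Call a search \emph{well started} if it is global, or if it is local and $\|F(\bar z)\|\le6\eps$. In the second case the anchor is admissible, since $\eps\le1/(2k)$. For a set $U$ of players, $z_U$, $F_U$ and $T_U$ denote the corresponding components and region.

Discontent players may be unable to dislodge the content ones. The next lemma shows that in that case they can succeed on their own.

\begin{lemma}\label{lem:subgame}
Consider a well started search. Let $U$ be a nonempty set of players, let $V$ be its complement, and let $z_V\in T_V$. Suppose that $\|F_V(y,z_V)\|\le3\eps$ for all $y\in T_U$. Then $F_U(y,z_V)=0$ for some $y\in T_U$.
\end{lemma}
\begin{proof}
The continuous map $y\mapsto\Phi_U(y,z_V)+\tau_kw_U$ takes its values in $Z_U$. In the global search, Brouwer's theorem gives the claim.

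Now let the search be local. Put $\rho:=k^{1/3}\eps\le k^{-2/3}$, let $B$ be the closed ball of radius $\rho$ about $\bar z$, and let $M:=F'(\bar z)$. By Lemma \ref{lem:ready}(i), $\|M^{-1}\|\le\kappa_k$ and $\|F'-M\|\le C\rho$ on $B$.

Shrinking $Z_U$ towards $\bar z_U$ shows that $T_U$ contains a ball of radius $c\rho$. On that ball $F_V(\cdot,z_V)$ varies by at most $6\eps$, so
\[
\|M_{VU}\|\le C(\eps/\rho+\rho)\le Ck^{-1/3}.
\]
Let $\tilde M$ be $M$ with the block $M_{VU}$ replaced by zero. Since $\kappa_k=o(k^{1/3})$, we have $\|\tilde M^{-1}\|\le2\kappa_k$. For $x\in B$, define
\[
\tilde F(x):=\big(F_U(x),\ F_V(\bar z_U,x_V)-F_V(\bar z_U,z_V)\big),\qquad \Psi(x):=x-\tilde M^{-1}\tilde F(x).
\]
Then $\|\tilde F'-\tilde M\|\le C\rho$ on $B$, and $\|\tilde F(\bar z)\|\le9\eps$. Hence $\Psi$ has Lipschitz constant at most $2C\kappa_k\rho\le1/2$, and it moves $\bar z$ by at most $18\kappa_k\eps\le\rho/2$. So $\Psi$ maps $B$ into itself and has a fixed point $x$.

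Because $\tilde M$ is block triangular, the $V$-component of $\Psi$ depends only on $x_V$. It is a contraction that fixes $z_V$, so $x_V=z_V$. Therefore $F_U(x_U,z_V)=0$. Finally $x_U=\Phi_U(x)+\tau_kw_U\in Z_U$, so $x_U\in T_U$.
\end{proof}

\begin{lemma}\label{lem:search}
For a well started search, the conditional probability that all blocks are accurate and yet the search ends with $\|F(z)\|>3\eps$ is at most $e^{-ck}$. If $\|F(\bar z)\|\le\eps$ and all blocks are accurate, then no player moves during the search.
\end{lemma}
\begin{proof}
For the analysis, replace the estimates of any inaccurate block by exact values. This changes nothing on the event of interest, and lets us assume that all blocks are accurate. The second claim holds because $\eps+\eta\le\theta_1$.

Say that a cycle \emph{succeeds} if all players pass in its last block, numbered $j$. They are then all content, and $\|F(z)\|\le\theta_j+\eta\le3\eps$. Later estimates at this $z$ are at most $\theta_j+2\eta=\theta_{j+1}$, so nobody moves again in the search. It remains to bound from below the probability that a cycle succeeds, given its past.

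Each $T_U$ is convex, with diameter at most $2k\eps$. Shrink it by a factor $c/k$ towards any of its points and use that $F$ is Lipschitz. With $\mu:=(c/k)^D$, a uniform draw $Y\in T_U$ then satisfies
\begin{equation}\label{eq:vol}
\Pr\big(\|F(Y,z_V)-F(y,z_V)\|\le\eps/2\big)\ge\mu\qquad\text{for every }y\in T_U .
\end{equation}

\emph{Content players rarely fail in the last block.} Say that a \emph{jump} occurs in a block if some content player fails in it. A cycle has at most $n$ jumps. Condition on the history up to a jump, or up to the start of the cycle. Until the next jump, the discontent set $U$ and the parameters $z_V$ of the other players stay fixed, while $z_U$ is drawn afresh in every block.

Let $j$ be the block that comes $\ell$ blocks later in the cycle, and let $\nu$ be the relative volume of
\[
E:=\{y\in T_U:\ \|F_V(y,z_V)\|>\theta_j-\eta\}.
\]
If $U$ is empty, we regard $T_U$ as a single point. A jump in block $j$ requires a draw in $E$. A draw in $E$ in an earlier block forces a jump there, because the estimate exceeds $\theta_j-2\eta=\theta_{j-1}$. So the next jump comes after exactly $\ell$ blocks with probability at most $\nu(1-\nu)^{\ell-1}\le1/\ell$.

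The probability of a jump in the last block of the cycle is therefore at most
\[
\sum_{r=1}^n\ \sum_{\ell_1+\dots+\ell_r=K}\frac1{\ell_1\cdots\ell_r}\le\frac{n^3(1+\log K)^n}{K}\le\frac\mu4 .
\]
The first inequality holds because one of the $\ell_u$ is at least $K/r$. The second holds because $K\ge k^{D+1}$ and $k$ is large.

\emph{The last block succeeds often enough.} Let $h$ be the conditional probability of a jump in the last block, given the history before its draws. By Markov's inequality, $h<\mu/2$ with probability at least $1/2$. Suppose that this is so.

If $U$ is empty, all players pass with probability $1-h\ge\mu/2$. Otherwise, we must have $\|F_V(\cdot,z_V)\|\le3\eps$ on $T_U$. Indeed, a violation and \eqref{eq:vol} would force a jump with probability at least $\mu$. By Lemma \ref{lem:subgame} and \eqref{eq:vol}, the draw satisfies $\|F_U\|\le\eps/2$ with probability at least $\mu$, and then everyone in $U$ passes. So all players pass with probability at least $\mu-h\ge\mu/2$.

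Each cycle thus succeeds with conditional probability at least $\mu/4$. All $K$ cycles fail with probability at most $e^{-K\mu/4}\le e^{-ck}$.
\end{proof}

\paragraph{Step 3: Global Convergence}
We now show that the global search is eventually idle and that the local searches follow a single curve.

\begin{proof}[Proof of Theorems \ref{thm:all} and \ref{thm:regular}]
Call a stage \emph{good} if all its blocks are accurate and each of its searches ends with residual at most three times its tolerance. A search that ends in this way makes the next one well started. A stage has at most $k+1$ searches, each of $K^2$ blocks. By Lemmas \ref{lem:ready}(ii) and \ref{lem:search}, a large stage $k$ fails to be good with probability at most $Cke^{-ck}$. By the Borel--Cantelli lemma, almost surely all but finitely many stages are good. In particular all states of the class are visited infinitely often, which is Theorem \ref{thm:all}(i).

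Let $z_k$ be the parameter at the start of a large stage $k$. The last tolerance of stage $k-1$ is at most $\tau_{k-1}/(k-1)$. Since $F$ is Lipschitz in $\tau$,
\begin{equation}\label{eq:R}
\|F_\tau(z_k)\|\le R_k:=C\big(\tau_{k-1}/k+\tau_{k-1}-\tau_k\big)\qquad(\tau_k\le\tau\le\tau_{k-1}).
\end{equation}
Under both schedules $R_k=o(1/k)$. By Lemma \ref{lem:search}, nobody moves in the searches with $\eps\ge R_k$, and these include the global search. The radii of the remaining searches sum to at most $2k^{1/3}R_k$. Hence all iterates of stage $k$ lie in the convex set $Y_k:=\{z\in Z:\|z-z_k\|\le2k^{1/3}R_k\}$, and
\begin{equation}\label{eq:stay}
\|F_{\tau_k}\|\le Ck^{1/3}R_k\quad\text{on }Y_k .
\end{equation}

\emph{Theorem \ref{thm:all}.} Here $R_k\le C\tau_k/k$. By \eqref{eq:R} and \eqref{eq:stay}, the sets $[\tau_k,\tau_{k-1}]\times\{z_k\}$ and $\{\tau_k\}\times Y_k$ lie in $\Omega$ for large $k$. Their union is connected, so it lies in one component. Proposition \ref{prop:branch}(ii) gives, for every iterate $z$ of stage $k$,
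\[
\|z-z^*(\tau_k)\|\le C\tau_k^{-1/4}k^{-2/3}\to0 .
\]
So the iterates converge, and $\pi_t$ converges with them. By \eqref{eq:gapF} and \eqref{eq:stay}, $\gap(\pi_t)\le C\tau_k$ during stage $k$. The gap is continuous, so the limit is an equilibrium.

Stage $k$ lasts at most $Ck^{7m_k+4}$ steps. A time $t$ in that stage therefore satisfies $k\le t\le Ck^{7m_k+5}$. Since $m_k\le m_t$, we get $\tau_k\le Ct^{-1/(28m_t+20)}$.

\emph{Theorem \ref{thm:regular}.} Here $R_k\le C2^{-k}$. By \eqref{eq:eb} and \eqref{eq:stay}, the iterates of stage $k$ are within $Ck^{1/3}2^{-k}$ of the finite set $\cE$. Their increments tend to zero, so the nearest equilibrium is eventually a fixed $\pi^*$. Thus $\|\pi_t-\pi^*\|\le Ck^{1/3}2^{-k}$. A time $t$ in stage $k$ satisfies $4^{k-1}\le t\le Ck^{7m_k+4}4^k$, and the claim follows.
\end{proof}

\begin{remark}(\textbf{Nature of the rate})
Theorem \ref{thm:regular} concerns each fixed regular game. It is not a worst-case bound of the kind studied for uncoupled zero-sum play in \cite{fiegel}, where the exponent $1/4$ is reported. Note also that information does pass between our players, since each feels the effect of the others' redraws.
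\end{remark}

\section{Extension to other opponents}
Players who use fixed stationary policies can be absorbed into the rewards and transitions. Theorem \ref{thm:all} therefore applies to any subset of learners facing such opponents. In particular, a single learner converges to a best response.

Opponents who merely converge could trigger the global search infinitely often. To make this harmless, we confine that search to actions that have looked nearly optimal. The resulting sets are related to the sets closed under rational behaviour of \cite{bw}.

\paragraph{Update rule}
Put $\xi_k:=k^{-1/8}+3/k$. During the global search, player $i$ keeps sets $B^i(s)\subset\cA^i$, which are initially empty. Let $\Delta^i(s,a)\ge0$ be the difference between the optimal value at $s$ and the optimal action value at $(s,a)$, in the MDP that the player faces. Let $\hat\Delta^i$ be the same quantity in its empirical MDP.

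After block $j$, the player adds to $B^i(s)$ every action $a$ with $\xi_k-\hat\Delta^i(s,a)>\theta_j$. The sets are nonempty after the first block. A discontent player draws uniformly from
\[
T^i:=\{x+\tau_kw^i:\ x(s,\cdot)\text{ is a distribution supported on }B^i(s)\text{ for every }s\}.
\]
The local searches are unchanged.

\begin{theorem}\label{thm:rational}
Theorems \ref{thm:all} and \ref{thm:regular} hold for the modified algorithm.

Moreover, let the game be irreducible and let player $i$ use the modified algorithm, with either schedule and $\lim_k m_k>D$. Suppose that, given the past, the others act independently of its current action, with a law $\sigma_t$. Suppose that $\|\sigma_t-\sigma(s_t)\|\to0$ almost surely, where $s_t$ is the state and $\sigma$ is a possibly random stationary profile of the others. Then $\pi^i_t$ converges almost surely to the set of best responses to $\sigma$.
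\end{theorem}
The proof is in the appendix.

\section{Conclusions}
Completely uncoupled players can learn an exact stationary Nash equilibrium of any finite discounted stochastic game from one trajectory, with the played policies converging almost surely on the recurrent states. In almost every irreducible game they can do so at nearly the parametric rate. We do not know whether a single schedule can give both guarantees. We also do not know whether some exponent independent of $D$ is attainable in all irreducible games.

\appendix
\section*{Appendix}
\section{Proofs for the actor-critic algorithm}

\begin{proof}[Proof of Lemma \ref{lem:critic}]
From any state, any given state $s$ is reached within $|\cS|-1$ steps with probability at least $c\lambda_k$. In a closed class this follows from \eqref{eq:policy}. In an irreducible game it holds with $\lambda_k=1$ however the players behave. To see this, start from $\{s\}$ and repeatedly add the states from which every joint action enters the current set with positive probability. If the process stopped short of $\cS$, some deterministic profile would keep the complement closed.

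Split the block into segments of $|\cS|$ steps. In each segment, player $i$ visits $(s,a)$ with conditional probability at least $c\lambda_k\pi^i(s,a)$. In both settings $\lambda_kL\pi^i(s,a)\ge cK^4$. By Chernoff's bound, the number of visits satisfies $N\ge c\lambda_kL\pi^i(s,a)$, except with probability $e^{-cK^4}$.

The outcomes of successive visits are i.i.d. Apply Hoeffding's inequality with a union bound over $N\le L$. Except with probability $Ce^{-k}K^{-2}$, the errors of $\hat r^i$ and $\hat p^i$ at $(s,a)$ are at most
\[
C\sqrt{\frac{k+\log(LK^2)}{N}}\le C\sqrt{\frac{k\log K}{\lambda_kL\pi^i(s,a)}} .
\]
By the definition of $L$, this is at most \eqref{eq:err}.

Drop the index $i$ and put $e:=\hat r-r_\pi+\beta(\hat p-p_\pi)v_\pi$. Then $\hat Q-Q_\pi=e+\beta\hat p(\hat v-v_\pi)$, and so
\[
\|\hat v-v_\pi\|\le\frac1{1-\beta}\max_s\sum_a\pi(s,a)|e(s,a)|\le C\sqrt{\frac{k\log K}{\lambda_kL}} .
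\]
Hence $\hat g=\hat Q-\hat v$ also satisfies \eqref{eq:err}.
\end{proof}

Generic regularity of stochastic games is known \cite{de}. We include a proof for our form of the definition, using the parametrization of \cite{km}.

\begin{proposition}\label{prop:generic}
For every transition law and discount factor, Lebesgue-almost all mean rewards give a regular game.
\end{proposition}
\begin{proof}
Fix mean rewards $r$. For $b\in\R^D$, let game $b$ be obtained by adding $b^i(s,a^i)$ to the reward of each player $i$. The set of irregular rewards is semialgebraic, hence measurable. By Fubini's theorem it suffices to show that game $b$ is regular for almost every $b$.

For a profile $\pi$ and $q\in\R^D$, put
\[
\Lambda(\pi,q)^i(s,a):=q^i(s,a)-r^i_\pi(s,a)-\beta\sum_{s',a'}p^i_\pi(s'|s,a)\pi^i(s',a')q^i(s',a').
\]
In game $b$ we have $\Lambda(\pi,Q_\pi)=b$ for every $\pi$. Define the locally Lipschitz, piecewise polynomial map
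\[
\Theta(y):=\Lambda(\Gamma(y),y-\Gamma(y)).
\]
Note that $\Gamma(\pi+Q_\pi)=\Gamma(\pi+g_\pi)$. So if $\pi$ is an equilibrium of game $b$, then $y:=\pi+Q_\pi$ satisfies $\Gamma(y)=\pi$ and $\Theta(y)=b$.

If an unplayed action has $g_\pi=0$, then $y$ lies on one of the finitely many hyperplanes that bound the affine pieces of $\Gamma$. The image of these hyperplanes under $\Theta$ is null. By Sard's theorem, the critical values of $\Theta$ away from them also form a null set. Take $b$ outside both sets.

Suppose that $F_0'(\pi)d=0$. Then $d$ lies in the range of $\Gamma'(y)$. So $d$ is tangent to the face that contains $\pi$, and the derivative of the normalization \eqref{eq:policy} fixes it. Let $\dot Q$ be the derivative of $Q_\pi$ along $d$, and put $\dot y:=d+\dot Q$. The equation $F_0'(\pi)d=0$ says that $\Gamma'(y)\dot y=d$.

Thus $\Theta'(y)\dot y$ is the derivative of the constant function $\Lambda(\pi,Q_\pi)$ along $d$, which is zero. Since $\Theta'(y)$ is invertible, $\dot y=0$, and so $d=0$.
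\end{proof}

The last result of this section uses the familiar combination lock. It applies to any rule that chooses a stationary policy $\pi_t$ from the past and draws its action from $\pi_t(s_t,\cdot)$.

\begin{proposition}\label{prop:lower}
For each $q\ge1$ there are two one-player games with $D=2(q+1)$, whose state space is a closed class, with the following property. If $\gamma>1/q$, no rule achieves $\gap(\pi_t)=O(t^{-\gamma})$ almost surely in both.
\end{proposition}
\begin{proof}
The states are $0,\dots,q$. In a state $s<q$, the action ``back'' pays $1$ and leads to $0$, while ``on'' pays $0$ and leads to $s+1$. In state $q$ both actions lead to $0$. Their rewards there are Bernoulli, with means $(1/3,2/3)$ in the first game and $(2/3,1/3)$ in the second. For $s<q$ we have $\gap(\pi)\ge\pi(s,\text{on})$.

Suppose that in the first game, with positive probability, $\gap(\pi_t)\le Mt^{-\gamma}$ for all $t$, where $M$ is a constant. A visit to $q$ at time $t+q$ requires $q$ consecutive choices of ``on''. Together with the event above, this has probability at most $(Mt^{-\gamma})^q$, which is summable.

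So for some $N$, with positive probability, state $q$ is visited at most $N$ times and $\pi_t(q,\cdot)$ converges to the second action. Draw the rewards at $q$ in advance, one pair for each visit. The last event depends only on the randomness of the rule and on the first $N$ pairs, whose laws in the two games are equivalent. It therefore has positive probability in the second game, where it prevents the gap from tending to zero.
\end{proof}

\section{Proof for the extension}
\begin{proof}[Proof of Theorem \ref{thm:rational}]
\emph{Self-play.} Only Lemma \ref{lem:search} for the global search has to be checked. Include the bound $\|\hat\Delta-\Delta\|\le\eta$ in the definition of an accurate block of that search. Lemma \ref{lem:ready}(ii) still holds, because optimal action values are Lipschitz in the rewards and transitions. For the same reason $\Delta$ is Lipschitz in $z$.

Count the growth of any set $B^i(s)$ as a jump too. A cycle then has at most $n+D$ jumps, and the convex region $T_U$ is fixed between jumps. Volumes are taken in its affine hull. A jump occurs in block $j$ exactly when the estimate of
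\[
H(y):=\max\Big\{\|F_V(y,z_V)\|,\ \max_{i,s}\max_{a\notin B^i(s)}\big(\xi_k-\Delta^i(s,a)\big)\Big\}
\]
exceeds $\theta_j$. So the proof of Lemma \ref{lem:search} applies with $H$ in place of $\|F_V\|$ and $n+D$ in place of $n$. It remains to prove the analogue of Lemma \ref{lem:subgame}.

Suppose that $H\le3\eps=3/k$ on $T_U$. Then $\Delta^i(s,a)\ge k^{-1/8}$ for all $a\notin B^i(s)$, throughout $T_U$. Let $\Gamma_B$ be the projection onto the distributions supported on the sets $B^i(s)$. By Brouwer's theorem there is $y=x+\tau_kw_U\in T_U$ such that $x=\Gamma_B(\pi+g_\pi)_U$, where $\pi=\pi[\tau_k,(y,z_V)]$. Then $\|x-\pi_U\|\le C\tau_k$.

Fix $i\in U$. By \eqref{eq:vi}, $g^i_\pi(s,a)\le C\tau_k$ for $a\in B^i(s)$. All optimal actions lie in $B^i(s)$, so $v^i_\pi$ is within $C\tau_k$ of the optimal value. For $a\notin B^i(s)$ this gives
\[
g^i_\pi(s,a)\le-k^{-1/8}+C\tau_k .
\]
Since $\tau_k=o(k^{-1/8})$, \eqref{eq:vi} shows that the projection inequality holds for these actions as well. Hence $x=\Gamma(\pi+g_\pi)_U$, that is, $F_U(y,z_V)=0$.

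\emph{Convergent opponents.} In an irreducible game, the bound on visit counts in the proof of Lemma \ref{lem:critic} holds however the others behave. Replace Hoeffding's inequality there by Azuma's. Almost surely, the empirical MDPs of player $i$ then converge to the MDP induced by $\sigma$.

Consequently, for large $k$ the sets $B^i(s)$ contain only actions that are optimal in this limiting MDP. Every draw in the global search then gives an $o(1)$-optimal policy. By \eqref{eq:gapF}, applied in the limiting MDP, so does every iterate that passes a test.

After the first block of a global search, each of its iterates is of one of these two kinds. Every other iterate is within $O(k^{-2/3})$ of the last iterate of the preceding global search. Hence the suboptimality of $\pi^i_t$ against $\sigma$ tends to zero, and compactness gives the claim.
\end{proof}

\end{document}
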